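# Connectedness of the Weakly Efficient Frontier of Nonconvex Production Sets in Lebesgue Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the ordering cone has an interior point, the weakly efficient points of a closed free-disposal set form a copy of a hyperplane. This fails in $L^p(\mu)$, where weak efficiency is defined through the quasi-relative interior of the positive cone. For $1\le p<\infty$ and $\mu$ $\sigma$-finite, we prove that the weakly efficient set of every nonempty, proper, closed free-disposal set is still connected and locally connected. No convexity, compactness or interiority is assumed. The weakly efficient set is arcwise connected if the production set is weakly closed on order intervals, a condition that always holds in $l^p$. In contrast, we construct a closed free-disposal set in $L^p(0,1)$ for which efficiency and weak efficiency coincide, and whose efficient frontier, although connected, has no compact connected subset with more than one point. Hence arcwise connectedness holds for all such production sets exactly when $\mu$ is purely atomic. As an application, quasiconvex problems with values in $L^p$ and compact level sets have connected weakly efficient solution sets.

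**Keywords.** Vector optimization, Weak efficiency, Quasi-relative interior, Free disposal, Connectedness, Nonconvex production set.

**AMS Subject Classification:** 90C26, 90C29, 46E30, 54D05.

## 1 Introduction

Production under uncertainty is often modeled in a Lebesgue space, whose positive cone usually has empty interior. Flores-Bazán, Flores-Bazán and Laengle [7] studied weak efficiency in this setting with the quasi-relative interior in place of the interior; see also [1]. They characterized the production sets for which efficiency and weak efficiency coincide, and computed both frontiers for the sum of the unit ball and the positive cone. They also recalled that, for a solid cone, the weakly efficient set of a closed free-disposal set is its whole boundary. That boundary is homeomorphic to a hyperplane, however nonconvex the set may be [2].

We ask whether the frontier introduced through the quasi-relative interior is still in one piece. It need not be closed, and no shortage function parametrizes it in general, so the classical argument does not apply.

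The answer has two parts. For closed free-disposal sets in $L^p$, $1\le p<\infty$, the frontier is always connected and locally connected. Whether one can travel along it depends on the commodity space. This is always possible in $l^p$, whereas in $L^p(0,1)$ every continuous path of weakly efficient plans may be constant, even when efficiency and weak efficiency coincide.

Section 2 states the problem and discusses earlier work, and Section 3 reduces it to an order interval. Connectedness is proved in Section 4, and arcwise connectedness under weak closedness in Section 5. Section 6 contains the construction in $L^p(0,1)$. Applications to vector optimization are given in Section 7, and conclusions in Section 8.

## 2 Formulation of the Problem

Let $\mu\neq0$ be a $\sigma$-finite measure, $1\le p<\infty$, $L=L^p(\mu)$ and $P=L^p_+(\mu)$. By [3, Examples 3.11],
$$\operatorname{qri}P=\{q\in L:\ q>0\ \text{a.e.}\}.$$
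We write $c\ll y$ if $y-c\in\operatorname{qri}P$. The symbols $\wedge,\vee$ denote the lattice operations, and $[u,v]=\{y:u\le y\le v\}$. We follow the minimization convention of [7] and consider sets $Y\subseteq L$ satisfying

**Assumption (F):** $Y$ is closed, $\emptyset\ne Y\ne L$, and $Y+P=Y$.

The weakly efficient and efficient sets are
$$E_W(Y,P)=Y\setminus(Y+\operatorname{qri}P),\qquad E(Y,P)=Y\setminus\big(Y+(P\setminus\{0\})\big).$$
By [7, Corollary 5.3], they are equal exactly when Assumption (H) of that paper holds. Our problem is to decide whether $E_W(Y,P)$ is connected, or arcwise connected, under (F).

If $q$ is an interior point of the cone, sliding each point along $q$ until it meets $\operatorname{bd}Y$ gives a homeomorphism from a hyperplane onto the frontier. The next example shows what is lost without interior.

**Example 2.1.** Let $Y=P=L^p_+(0,1)$. Then $E_W(Y,P)=P\setminus\operatorname{qri}P$ is a proper dense subset of $\operatorname{bd}Y=P$. For any $q\in\operatorname{qri}P$, the function $y(\omega)=\omega q(\omega)$ satisfies $y-sq\notin Y$ for all $s>0$, yet it is not weakly efficient. Moreover, $E_W(Y,P)$ is the union of its closed nowhere dense subsets $\{y\ge0:|\{y=0\}|\ge1/k\}$. So it is not homeomorphic to any complete metric space.

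For quasiconvex problems, connectedness of the weakly efficient solution set is due to Warburton [16] for finitely many criteria, and to Luc [11] and Helbig [10] for solid cones. The contractibility results of Chen and Han [4] also assume a solid cone. Results on efficient sets such as [8, 9] rely on convexity or compactness assumptions.

The closest geometric results concern convex sets. The support points of a closed convex set containing no hyperplane, in a Banach space of dimension at least two, form a pathwise connected set; see De Bernardi and Veselý [5], Veselý [15], and the earlier work of Luna [12]. Under (F), support points are weakly efficient. A nonconvex $Y$, however, may have no support point at all. We know of no earlier connectedness result for $E_W(Y,P)$ under (F) alone.

**Remark 2.2.** Some restriction on the cone is needed. The cone $C=\{y\in l^2:|y_n|\le y_1/n\ \ \forall\, n\ge2\}$ is closed, convex and pointed, and $\operatorname{qri}C\ne\emptyset$ by [3, Theorem 2.19]. The subspace $C-C$ is dense and proper. If $v\notin C-C$, then $C\cup(v+C)$ is free-disposal with respect to $C$. It is the union of two disjoint closed sets, which contain the weakly efficient points $0$ and $v$, respectively.

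## 3 Basic Definitions and Preliminaries on Order Intervals

Let $(\Omega,\nu)$ be a probability space and $Q=\{y\in L^1(\nu):0\le y\le1\}$. Norms and integrals of elements of $Q$ refer to $L^1(\nu)$. For $c,y\in Q$ we write
$$c\prec y\quad\Longleftrightarrow\quad c\le y\ \text{ and }\ c<y\ \text{a.e. on }\{y>0\}.$$
Note that $c'\le c\prec y\le y'$ implies $c'\prec y'$ in $Q$. We call $(X,V)$, with $V\subseteq X\subseteq Q$, a *reduced pair* if:

- **(A1)** $X$ is closed and nonempty, $0\notin X$, and $[y,1]\subseteq X$ for all $y\in X$;
- **(A2)** if $v\in V$, $y\in X$ and $y\le v$, then $y\in V$;
- **(A3)** for every $y\in X\setminus V$ there is $c\in X$ with $c\prec y$.

Such pairs arise as follows. Let $Y$ satisfy (F), and let $x\notin Y$ and $e\in P$ with $x+e\in Y$. Put $d\nu=e^p\,d\mu/\|e\|_p^p$ and $Ty=x+ey$. Then $T$ is an affine order isomorphism and a homeomorphism of $Q$ onto $[x,x+e]$, and
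$$X=T^{-1}(Y),\qquad V=T^{-1}(E_W(Y,P))\tag{1}$$
form a reduced pair. Indeed, (A1) and (A2) are immediate. For (A3), if $w\in Y$ and $w\ll Ty$, take $c=T^{-1}(w\vee x)$.

**Lemma 3.1.** *Let $(X,V)$ be a reduced pair.*

*(a) Every nonempty closed set $K\subseteq Q$ contains a point $y$ such that*
$$\|y'-y\|\le4\int(y'-y)^+\qquad\forall\,y'\in K.\tag{2}$$
*In particular, $y$ is a minimal element of $K$.*

*(b) If $u\in Q\setminus(X\setminus V)$, $y\in X$ and $u\le y$, then $V\cap[u,y]\ne\emptyset$.*

*(c) If $u\prec z$ and $\int_{R_k}(z-u)\to0$ for measurable sets $R_k$, then $\int_{R_k}z\to0$.*

*(d) If $u\prec z$, $y_k\in Q$ and $y_k\vee u\to z$, then $y_k\to z$.*

*Proof.* (a): Ekeland's principle [6] gives $y\in K$ with $\int y\le\int y'+\frac12\|y'-y\|$ for all $y'\in K$. This means $\int(y-y')^+\le3\int(y'-y)^+$, which is (2).

(b): We may assume $u\notin X$. Let $w$ be minimal in $X\cap[u,y]$, so $w\ne u$. If $c\in X$ and $c\prec w$, then $c\vee u\in X\cap[u,w]$ is strictly smaller than $w$ on $\{w>u\}$, which is impossible. By (A3), $w\in V$.

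(c): The finite measure $z\,d\nu$ is absolutely continuous with respect to $(z-u)\,d\nu$.

(d): Every subsequence has a further one along which $y_k\vee u\to z$ a.e. Along it, $y_k\to z$ a.e. on $\{z>0\}$ because $u<z$ there, and on $\{z=0\}$ because $0\le y_k\le y_k\vee u$. Dominated convergence finishes the proof. □

By (b) with $u=0$, every point of $X$ dominates a point of $V$. Thus *the point $c$ in (A3) can be chosen in $V$.*

**Proposition 3.2.** *Let $Y$ satisfy* (F) *and put $W=E_W(Y,P)$.*

*(a) $Y=W+P$, and $W$ is a dense subset of $\operatorname{bd}Y$.*

*(b) Suppose that all the sets $V$ in* (1) *are connected. Then so are $W$, the sets $W\cap[a\wedge b,a\vee b]$ with $a,b\in W$, and the intersection of $W$ with any ball centered in $W$. The same holds for arcwise connectedness.*

*Proof.* (a): Clearly $W\subseteq\operatorname{bd}Y$. If $y\in Y$ and $x\notin Y$, then $x\wedge y\notin Y$. Lemma 3.1(b) yields $w\in W\cap[x\wedge y,y]$, and $\|w-y\|_p\le\|x-y\|_p$. Both assertions follow.

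(b): If $a\wedge b\in Y$, then $W\cap[a\wedge b,a\vee b]$ is star-shaped about $a\wedge b$. Otherwise it is homeomorphic to one of the sets $V$. In either case it contains $a$ and $b$, and each of its points $y$ satisfies $|y-a|\le|b-a|$. This gives the remaining claims. □

## 4 Connectedness of the Weakly Efficient Set

**Theorem 4.1.** *Let $Y$ satisfy* (F)*. Then $E_W(Y,P)$ is connected and locally connected. Moreover, $E_W(Y,P)\cap[a\wedge b,a\vee b]$ is connected for all $a,b\in E_W(Y,P)$.*

By Proposition 3.2, it suffices to prove that $V$ is connected for every reduced pair $(X,V)$. Throughout this section we suppose, on the contrary, that $V$ is the union of two disjoint, nonempty, relatively closed sets $V_1,V_2$. Set
$$N_i=\{y\in X:\ y\ge v\text{ for some }v\in V_i\},\qquad N=N_1\cap N_2.$$
Then $1\in N$. The segment between two comparable points of $V$ lies in $V$, so $V\cap N_i=V_i$.

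We shall descend within $N$ until all points of $V$ below the current point are close to it. Since $X$ has no compactness, we must control the set of states on which this closeness has been achieved.

**Lemma 4.2.** *Let $v\in V_i$, and let $t_k\in Q$ satisfy $t_k\ge v$ and $t_k\to v$. Then there is $u\prec v$ such that $X\cap[u,t_k]\subseteq N_i$ for all large $k$.*

*Proof.* Choose $r\in(0,1)$ so that all points of $V$ within distance $2r$ of $v$ lie in $V_i$. Put $u=(1-r)v$. By (A2), $u\notin X\setminus V$. For $y\in X\cap[u,t_k]$, Lemma 3.1(b) gives $w\in V\cap[u,y]$. Then $\|w-v\|\le r+\|t_k-v\|$, so $w\in V_i$ once $\|t_k-v\|\le r$. □

A *frame* is a pair $(b,t)\in Q\times N_1$ with $b\le t$ and $X\cap[b,t]\subseteq N_2$. In particular $t\in N$. For a frame we define
$$K(b,t)=\operatorname{cl}\{c\vee b:\ c\in V_1,\ c\le t\}\subseteq X\cap[b,t],\qquad d(b,t)=\inf_{y\in K(b,t)}\int_{\{y>b\}}y .$$
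Directly from the definitions,
$$(b,t)\text{ a frame},\ s\in N_1\cap[b,t]\ \Longrightarrow\ (b,s)\text{ is a frame and }d(b,s)\ge d(b,t).\tag{3}$$
For $t\in N_1$ and measurable $S\subseteq\Omega$, put
$$\rho(t,S)=\sup\Big\{\int_S(t-c):\ c\in V_1,\ c\le t\Big\}.$$

**Lemma 4.3.** *For every $t\in N$ there is a frame $(b,s)$ with $s\le t$ and $d(b,s)>0$.*

*Proof.* Take a point of $V_2$ below $t$, and a minimal element $v$ of $X$ below that point. Then $v\in V_2$ and $(v,t)$ is a frame. We use the inequality $\|y-b\|\le\int_{\{y>b\}}y$, valid for $b\le y$ in $Q$.

If $d(v,t)=0$, it gives $c_k\in V_1$ with $c_k\le t$ and $t_k:=c_k\vee v\to v$. By Lemma 4.2 there is $u\prec v$ such that $(u,t_k)$ is a frame for large $k$. Since $v\neq0$ is minimal, $u\notin X$. Hence $d(u,t_k)\ge\operatorname{dist}(u,X)>0$. □

**Lemma 4.4.** *Let $u\prec z\le t_k$, where $t_k\in N_1$, $t_k\to z$ and $\rho(t_k,S_k)\to0$. If $(u,s_k)$ are frames with $s_k\le t_k$, then*
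$$d(u,s_k)\ge\int_{S_k}t_k-o(1).$$

*Proof.* Take any $y_k\in K(u,s_k)$, and set $R_k=S_k\cap\{y_k=u\}$. We have
$$\int_{R_k}(z-u)\le\int_{S_k}(t_k-y_k)\le\rho(t_k,S_k)\to0.$$
By Lemma 3.1(c), $\int_{R_k}y_k\le\int_{R_k}z\to0$. Therefore
$$\int_{\{y_k>u\}}y_k\ge\int_{S_k}y_k-\int_{R_k}y_k\ge\int_{S_k}t_k-o(1).$$
Now choose $y_k$ within $1/k$ of the infimum defining $d(u,s_k)$. □

**Lemma 4.5.** *Let $(b,s)$ be a frame with $d(b,s)>0$, and let $\varepsilon>0$. There are a frame $(u,t)$ with $t\le s$ and a measurable set $S$ such that:*

*(a) $\int_St\ge d(b,s)$ and $\rho(t,S)\le\varepsilon$;*

*(b) $d(u,t)\ge d(b,s)-\varepsilon$;*

*(c) $u\in V_2$ or $\operatorname{dist}(t,V_2)\le\varepsilon$.*

*Proof.* Choose $y\in K=K(b,s)$ satisfying (2), and put $S=\{y>b\}$. Then $\int_Sy\ge d(b,s)>0$. Take $c_k\in V_1$ with $c_k\le s$ and $c_k\vee b\to y$. Put $t_k=c_k\vee y$. Then $t_k\in N_1$, $y\le t_k\le s$ and $t_k\to y$.

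Let $c_k'\in V_1$ be arbitrary points with $c_k'\le t_k$. By (2),
$$\|c_k'\vee b-y\|\le4\|t_k-y\|\to0.$$
Since $b<y$ on $S$, the argument of Lemma 3.1(d) gives $c_k'\to y$ in $L^1(S)$. Hence $\rho(t_k,S)\to0$.

Next we find $u\prec y$ such that $(u,t_k)$ is a frame for large $k$. If $y\in V$, then $y\in V_2$ because $K\subseteq N_2$, and Lemma 4.2 provides $u$. If $y\notin V$, choose $u\in V$ with $u\prec y$. Were $u\in V_1$, the point $u\vee b\in K$ would lie below $y$, strictly on $S$, against the minimality of $y$. So $u\in V_2$, and $(u,t_k)$ is a frame.

Take $t=t_k$ with $k$ large. Then (a) and (c) hold, and (b) follows from Lemma 4.4 with $z=y$ and $S_k=S$. □

**Lemma 4.6.** *For every $t^*\in N$ and $\delta>0$ there is $t\in N$ with $t\le t^*$ and $\rho(t,\Omega)\le\delta$.*

*Proof.* By Lemma 4.3, fix a frame $(b_0,t_0)$ with $t_0\le t^*$ and $d_0:=d(b_0,t_0)>0$. Put $\kappa=4/d_0$, $\varepsilon_k=2^{-k}/(1+\kappa)$, and
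$$\Phi(b,s)=\int s-\kappa\,d(b,s),\qquad m(t)=\inf\{\Phi(b,s):\ (b,s)\text{ a frame},\ s\le t\}.$$
The function $m$ is finite and nonincreasing on $N$, and $m(t_0)\le-3$.

We construct frames $(b_k,t_k)$ with $t_k\le t_{k-1}$ and $m(t_k)\le-2-2^{-k}$. Given $t_{k-1}$, choose a frame $(b,s)$ with $s\le t_{k-1}$ and $\Phi(b,s)\le m(t_{k-1})+\varepsilon_k$. Put $d_k=d(b,s)$. Since $\Phi(b,s)\le-2$, we have $d_k\ge d_0/2$. Lemma 4.5 gives a frame $(b_k,t_k)$ with $t_k\le s$ and a set $S_k$ such that
$$\int_{S_k}t_k\ge d_k\ge\frac{d_0}2,\qquad\rho(t_k,S_k)\le\varepsilon_k,\qquad d(b_k,t_k)\ge d_k-\varepsilon_k,\tag{4}$$
$$b_k\in V_2\quad\text{or}\quad\operatorname{dist}(t_k,V_2)\le\varepsilon_k.\tag{5}$$
Then $m(t_k)\le\Phi(b_k,t_k)\le m(t_{k-1})+2^{-k}$, so the induction continues.

The decreasing sequence $t_k$ converges to some $z\in X$. By construction,
$$\int t_k-\kappa d_k\le m(t_{k-1})+\varepsilon_k\le m(t_k)+\varepsilon_k.$$
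Consequently, for any frames $(b_k',s_k)$ defined for large $k$,
$$s_k\le t_k\ \text{ and }\ d(b_k',s_k)\ge d_k-o(1)\quad\Longrightarrow\quad s_k\to z.\tag{6}$$
Indeed, $m(t_k)\le\Phi(b_k',s_k)$ then gives $\int(t_k-s_k)\le o(1)$.

*Step 1: $z\notin V_1$.* Suppose $z\in V_1$. Then $\operatorname{dist}(z,V_2)>0$, so (5) gives $b_k\in V_2$ for large $k$. By Lemma 4.2 there is $u\prec z$ with $X\cap[u,t_k]\subseteq N_1$ for large $k$. Hence $s_k=b_k\vee u\in N_1\cap[b_k,t_k]$. By (3) and (4), the frames $(b_k,s_k)$ satisfy the hypothesis of (6). Thus $b_k\vee u\to z$, and $b_k\to z$ by Lemma 3.1(d). This contradicts $\operatorname{dist}(z,V_2)>0$.

*Step 2: there is $u\prec z$ such that $(u,t_k)$ is a frame for large $k$.* If $z\in V_2$, use Lemma 4.2. Otherwise $z\notin V$, and we choose $u\in V$ with $u\prec z$. If $u\in V_1$, then $\int_{S_k}(z-u)\le\varepsilon_k$ by (4). Lemma 3.1(c) then gives $\int_{S_k}z\to0$, which contradicts the first inequality in (4). So $u\in V_2$, as required.

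*Step 3.* Choose $c_k\in V_1$ with $c_k\le t_k$ and $\int(t_k-c_k)\ge\rho(t_k,\Omega)-1/k$. By (3), $(u,c_k\vee u)$ is a frame for large $k$. By Lemma 4.4 and (4), these frames satisfy the hypothesis of (6). Thus $c_k\vee u\to z$, and hence $c_k\to z$. Therefore $\rho(t_k,\Omega)\to0$. □

*Proof of Theorem 4.1.* For $t\in N$, let $\rho_i(t)=\sup\{\|t-c\|:c\in V_i,\ c\le t\}$. Both functions are nondecreasing in $t$. Apply Lemma 4.6 alternately as stated and with $V_1,V_2$ interchanged. This gives a decreasing sequence $t_k\in N$ with $\rho_1(t_k)\to0$ and $\rho_2(t_k)\to0$.

Its limit belongs to $X$, so it dominates some $v\in V$. Then $\|t_k-v\|\le\max_i\rho_i(t_k)\to0$. Also $\operatorname{dist}(t_k,V_i)\le\rho_i(t_k)\to0$ for $i=1,2$. Thus $v\in V\cap\operatorname{cl}V_1\cap\operatorname{cl}V_2$, a contradiction. □

## 5 Arcwise Connectedness under Weak Closedness

**Theorem 5.1.** *Let $Y$ satisfy* (F)*, and suppose that its intersection with every order interval is weakly closed. Then any two distinct points $a,b\in E_W(Y,P)$ are joined by an arc in $E_W(Y,P)\cap[a\wedge b,a\vee b]$. In particular, $E_W(Y,P)$ is arcwise connected and locally arcwise connected.*

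The additional hypothesis holds for finite unions of closed convex sets, and for $Y=Z+P$ with $Z$ weakly compact. It is automatic in $l^p$, where order intervals are compact.

The set $Q$ is weakly compact. The map $T$ in (1) is affine and continuous, hence weakly continuous on $Q$. So in this section $(X,V)$ is a reduced pair with $X$ weakly compact. For $y\in X$ put
$$h(y)=\sup\{\|y-c\|:\ c\in X,\ c\prec y\},\qquad\sup\emptyset=0,$$
and let $V_0=\{y\in X:h(y)=0\}$. The function $h$ is nondecreasing. The set $V_0$ is contained in $V$ and contains all minimal elements of $X$. Since $c\prec y\le t$ implies $c\prec t$, we have
$$y,t\in X,\quad y\le t,\quad\|t-y\|>h(t)\quad\Longrightarrow\quad y\in V_0.\tag{7}$$

**Lemma 5.2.** *Fix $\delta>0$, and for $t\in X$ let $G(t)=\{y\in X:y\le t,\ h(y)\le\delta\}$. Any two points of $G(t)$ are joined by a finite sequence in $G(t)$ whose consecutive terms are comparable.*

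*Proof.* Each $G(t)$ is nonempty, since it contains a minimal element of $X$. Being joined in this way is an equivalence relation on $G(t)$. Suppose that the set $\mathcal B$ of those $t$ for which there are at least two classes is nonempty. Take an integer $n>2/\delta$, put $\eta=n^{-2}<\delta$, and fix $t\in\mathcal B$ with
$$\int t<\eta+\inf_{s\in\mathcal B}\int s.$$
From now on, classes are those of $G(t)$. Call $s\in X\cap[0,t]$ *mixed* if $G(s)$ meets two classes. A mixed $s$ belongs to $\mathcal B$, so $\int s>\int t-\eta$. It also satisfies $h(s)>\delta$, since otherwise all of $G(s)$ would be joined through $s$.

We construct mixed points $t=s_1\ge s_2\ge\cdots$. Given $s_j$, choose $c_j\in X$ with $c_j\prec s_j$ and $\|s_j-c_j\|>\delta$. The set
$$C_j=\Big\{c\in X:\ c\le s_j,\ \int c\vee c_j\le\int t-\eta\Big\}$$
contains $c_j$. It is weakly compact, being the intersection of $X$ with a closed convex set. For $c\in C_j$ the point $c\vee c_j$ is not mixed. Hence all the sets $G(c)$, $c\in C_j$, lie in a single class.

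Choose $b\in G(s_j)$ outside that class. Let $c^*$ minimize the continuous convex function $c\mapsto\int c\vee b$ on $C_j$. Then $s_{j+1}=c^*\vee b$ is mixed. Also $c^*\not\le b$, since otherwise $b$ would be comparable with the points of $G(c^*)$. If $c\prec s_{j+1}$, then $c\vee b\le s_{j+1}$, strictly on $\{c^*>b\}$. By minimality, no such $c$ belongs to $C_j$.

It follows that $c_k\notin C_j$ for $k>j$, although $c_k\le s_j$. In terms of $g_j=t-c_j\in Q$, we obtain $\int g_j>\delta$ and $\int g_j\wedge g_k<\eta$ for $j<k$. Therefore
$$1\ge\int\bigvee_{j\le n}g_j\ge\sum_{j\le n}\int g_j-\sum_{j<k\le n}\int g_j\wedge g_k>n\delta-\frac12>1,$$
which is absurd. □

We turn these finite sequences into paths by successive subdivision, as is usual in continuum theory [14]. A pair $(u,v)\in V_0\times V_0$ is a *$\delta$-link* if its *top* $t=u\vee v$ satisfies $h(t)\le\delta$, $\|t-u\|\le2\delta$ and $\|t-v\|\le2\delta$.

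**Lemma 5.3.** *Let $(u,v)$ be a $\delta$-link with top $t$, and let $B=\{y\in X:y\le t,\ \|t-y\|\le2\delta\}$. There is a finite sequence in $B$ from $u$ to $v$ whose consecutive terms form $\delta/2$-links.*

*Proof.* Lemma 5.2, applied with $\delta/2$, gives a sequence $u=y_0,\dots,y_n=v$ in $X\cap[0,t]$ with $h(y_i)\le\delta/2$ and consecutive terms comparable. By subdividing segments, we may assume $\|y_i-y_{i+1}\|<\delta/2$.

Let $\pi$ be the radial retraction onto the closed ball of center $t$ and radius $2\delta$. It is $2$-Lipschitz, fixes $u$ and $v$, and satisfies $y_i\le\pi y_i\le t$. Thus $\pi y_i\in B$. We claim that
$$h(\pi y_i\vee\pi y_{i+1})\le\delta/2.$$
This is clear if $\pi$ fixes both points. Otherwise one of the two images is at distance $2\delta$ from $t$, while $\|\pi y_i-\pi y_{i+1}\|<\delta$. Their supremum is then at distance greater than $\delta$ from $t$, and (7) applies.

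Every $y\in B$ dominates a point of $B\cap V_0$. Indeed, take a minimal element of $X$ below $y$. If it is outside $B$, move from it towards $y$ until the distance to $t$ is $2\delta$, and use (7). Lowering each $\pi y_i$ in this way and keeping the endpoints, we get $u=w_0,\dots,w_n=v$ in $B\cap V_0$ with $h(w_i\vee w_{i+1})\le\delta/2$.

Finally, let $s=w_i\vee w_{i+1}$. From each of $w_i,w_{i+1}$, move along the segment towards $s$ and stop at the first point within distance $\delta$ of $s$. By (7), the portions traversed lie in $B\cap V_0$, and they can be cut into $\delta/2$-links. The two stopping points form a $\delta/2$-link with top $s$. □

*Proof of Theorem 5.1.* Each point of $V$ is joined by a segment in $V$ to a minimal element of $X$. So it suffices to join two points of $V_0$ by a path in $V_0$.

Such a pair is a $1$-link. Assign it to $[0,1]$. Inductively, use Lemma 5.3 to split each $2^{-n}$-link into at least two $2^{-n-1}$-links, repeating a vertex if necessary, and divide its parameter interval into equal parts. This defines a map $\gamma$ on a dense subset of $[0,1]$.

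On the interval of a $2^{-n}$-link with top $t$, all values of $\gamma$ lie below $t$, at distance at most $\sum_{k\ge n}2\cdot2^{-k}=4\cdot2^{-n}$ from it. Hence $\gamma$ is uniformly continuous and extends to a path in $X$. For every $n$, each $\gamma(s)$ lies below the top of a $2^{-n}$-link. Thus $h(\gamma(s))=0$.

A path with distinct endpoints in a metric space contains an arc joining them. Proposition 3.2 completes the proof. □

## 6 An Efficient Frontier in $L^p(0,1)$ without Arcs

By a *continuum* we mean a compact connected set with more than one point. Every nonempty relatively open subset of a continuum contains a continuum [14, Corollary 5.5]. Together with Baire's theorem, this gives:

$(*)$ *If a continuum is covered by countably many closed sets, one of them contains a subcontinuum of it.*

Connected and locally connected spaces without arcs go back to Moore [13]. We show that they occur as Pareto frontiers.

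**Theorem 6.1.** *There is a set $Y\subseteq L=L^p(0,1)$ satisfying* (F) *such that $E(Y,P)=E_W(Y,P)$, and this set has more than one point, is connected and locally connected, and contains no continuum.*

The set will be defined by countably many inequalities involving averages over small sets of states. On every continuum in $Y$ we shall find a point where all the inequalities are strict and the small sets have summable measures.

**The averages.** Let $(J_m,r_m)_{m\ge1}$ list all pairs formed by a dyadic subinterval of $(0,1)$ and a rational number, each pair infinitely often. Fix $m$. For each $k\ge1$, cut $J_m$ into $k2^m$ equal consecutive intervals, and group them into $2^m$ sets according to their position modulo $2^m$. List all these sets, by increasing $k$, as $Z_{m,1},Z_{m,2},\dots$, and put $Z_{m,\infty}=J_m$. Let $\varphi_{m,j}(y)$ be the mean of $y$ over $Z_{m,j}$. Then:

- **(Z1)** $|Z_{m,j}|\le2^{-m}$ for finite $j$;
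- **(Z2)** $(y,j)\mapsto\varphi_{m,j}(y)$ is continuous on $L\times\{1,2,\dots,\infty\}$;
- **(Z3)** for each $y$, $\varphi_{m,j}(y)\ge\varphi_{m,\infty}(y)$ for infinitely many finite $j$.

For (Z2), the functionals $\varphi_{m,j}$ are bounded uniformly in $j$ and converge to $\varphi_{m,\infty}$ on $C[0,1]$. For (Z3), the $2^m$ sets belonging to a given $k$ partition $J_m$.

**The inequalities.** On the compact space $\Sigma=\{0,1,\dots,\infty\}^{\mathbb N}$ define, for $m\ge0$,
$$g_m(\sigma)=\sum_{i>m}\ \sum_{k\in\mathbb N,\ 1\le k\le\sigma_i}3^{-2^i(2k-1)}.$$
All the exponents are distinct. So $g_m$ is continuous and nondecreasing, $0\le g_m\le3^{-m}$, and the value $g_m(\sigma)$ determines $(\sigma_i)_{i>m}$. The range $g_m(\Sigma)$ is compact and contains no interval, since only the ternary digits $0$ and $1$ occur.

Put $\Delta_0(y,\sigma)=\int_0^1y+g_0(\sigma)$ and, for $m\ge1$,
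$$\Delta_m(y,\sigma)=\begin{cases}\varphi_{m,\sigma_m}(y)+g_m(\sigma)-r_m&\text{if }\sigma_m\ge1,\\[2pt]1&\text{if }\sigma_m=0.\end{cases}$$
These functions are continuous on $L\times\Sigma$. Call $\sigma$ *admissible for $y$* if $\Delta_m(y,\sigma)\ge0$ for all $m\ge1$. The admissible sequences form a compact set that contains $0$ and is stable under coordinatewise maxima. Hence there is a greatest one, denoted $\sigma(y)$. It is nondecreasing in $y$. By compactness of $\Sigma$, each function $y\mapsto g_m(\sigma(y))$ is upper semicontinuous. Define
$$Y=\{y\in L:\ \Delta_0(y,\sigma(y))\ge0\}.\tag{8}$$
This set is closed and free-disposal, and it lies between $\{\int y\ge0\}$ and $\{\int y\ge-1\}$. So it satisfies (F).

Raising $\sigma_m$ does not decrease any $\Delta_i$ with $i\ne m$. The maximality and admissibility of $\sigma(y)$ therefore give
$$\varphi_{m,\infty}(y)\ge r_m\ \Rightarrow\ \sigma_m(y)=\infty,\qquad\varphi_{m,\infty}(y)<r_m-3^{-m}\ \Rightarrow\ \sigma_m(y)<\infty.\tag{9}$$

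**Lemma 6.2.** *Let $\Gamma\subseteq L$ be a continuum, $m\ge0$, and $\psi:\Gamma\to\mathbb R$ continuous. If $F(y)=\psi(y)+g_m(\sigma(y))\ge0$ on $\Gamma$, then $F$ has a positive infimum on some subcontinuum.*

*Proof.* The sets $\{F\ge1/k\}$ are closed. By $(*)$, it suffices to find a nonempty open subset of $\Gamma$ on which $F\ne0$. If $-\psi(y)\notin g_m(\Sigma)$ for some $y$, a neighborhood of $y$ will do.

Otherwise, connectedness forces $\psi$ to be constant, say $\psi=-g_m(\sigma^*)$. Then $F(y)=0$ implies $\sigma_i(y)=\sigma_i^*$ for all $i>m$. Two distinct points of $\Gamma$ have different means over some dyadic interval. So there is $i>m$ for which both open sets
$$\{y\in\Gamma:\varphi_{i,\infty}(y)>r_i\},\qquad\{y\in\Gamma:\varphi_{i,\infty}(y)<r_i-3^{-i}\}$$
are nonempty. By (9), $\sigma_i(y)\ne\sigma_i^*$ throughout one of them. □

**Proposition 6.3.** *Every continuum $\Gamma$ contained in the set $Y$ of* (8) *meets $Y+\operatorname{qri}P$.*

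*Proof.* For nonnegative integers $\tau_1,\dots,\tau_m$ and $0\le n\le m$, write
$$D_n(y;\tau_1,\dots,\tau_m)=\Delta_n\big(y,(\tau_1,\dots,\tau_m,\sigma_{m+1}(y),\sigma_{m+2}(y),\dots)\big).$$
As a function of $y$, this is either the constant $1$ or the sum of a continuous function and $g_m(\sigma(y))$. In particular it is upper semicontinuous.

We construct continua $\Gamma\supseteq\Gamma_0\supseteq\Gamma_1\supseteq\cdots$, integers $\tau_m\ge0$ and numbers $\eta_m>0$ such that
$$D_n(y;\tau_1,\dots,\tau_m)>\eta_n\qquad\forall\,y\in\Gamma_m,\ 0\le n\le m.\tag{10}$$
Lemma 6.2 provides $\Gamma_0$ and $\eta_0$. Assume (10). For each $y\in\Gamma_m$ there is a finite $j\ge0$ with
$$D_n(y;\tau_1,\dots,\tau_m,j)>\eta_n\quad(n\le m),\qquad D_{m+1}(y;\tau_1,\dots,\tau_m,j)\ge0.$$
If $\sigma_{m+1}(y)$ is finite, take $j=\sigma_{m+1}(y)$. Otherwise take a large $j$ given by (Z3), and use the continuity of $\Delta_0,\dots,\Delta_m$ in $\sigma$.

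Thus $\Gamma_m$ is covered by the closed sets
$$\{y\in\Gamma_m:\ D_n(y;\tau_1,\dots,\tau_m,j)\ge\eta_n+1/k\ \ (n\le m),\ \ D_{m+1}(y;\tau_1,\dots,\tau_m,j)\ge0\},$$
indexed by integers $j\ge0$ and $k\ge1$. By $(*)$, one of them contains a continuum. Let $\tau_{m+1}$ be its index $j$. Lemma 6.2, applied to $D_{m+1}$ on that continuum, gives $\Gamma_{m+1}$ and $\eta_{m+1}$. If $j=0$, then $D_{m+1}=1$ and the lemma is not needed. This completes the induction.

Choose $z\in\bigcap_m\Gamma_m$ and put $\tau=(\tau_m)_{m\ge1}$. Letting $m\to\infty$ in (10), we get $\Delta_n(z,\tau)\ge\eta_n$ for all $n\ge0$.

Set $Z_0=(0,1)$. For $n\ge1$, set $Z_n=Z_{n,\tau_n}$ if $\tau_n\ge1$, and $Z_n=\emptyset$ otherwise. Every $\tau_n$ is finite. By (Z1) and the Borel–Cantelli lemma, almost every $\omega$ lies in only finitely many $Z_n$. Hence
$$q(\omega)=\min\{\eta_n:\ \omega\in Z_n\}$$
defines a bounded element of $\operatorname{qri}P$ with $q\le\eta_n$ on $Z_n$. It follows that $\Delta_n(z-q,\tau)\ge0$ for all $n\ge0$. So $\tau\le\sigma(z-q)$, and $z-q\in Y$. □

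*Proof of Theorem 6.1.* By Proposition 6.3, $E_W(Y,P)$ contains no continuum. If a weakly efficient point dominated another point of $Y$, the segment between them would lie in $E_W(Y,P)$. Hence $E(Y,P)=E_W(Y,P)$. This set is not a singleton, because $Y=E_W(Y,P)+P$ contains a half-space. Theorem 4.1 gives the rest. □

**Corollary 6.4.** *The set $E_W(Y,P)$ is arcwise connected for every $Y\subseteq L^p(\mu)$ satisfying* (F) *if, and only if, $\mu$ is purely atomic.*

*Proof.* If $\mu$ is purely atomic, order intervals are compact and Theorem 5.1 applies.

Otherwise there is an atomless set $A$ of finite positive measure, and a measurable map $\theta:A\to(0,1)$ carrying the normalized measure to Lebesgue measure. Define $R:L^p(\mu)\to L^p(0,1)$ by $(Ry)\circ\theta=\mathbb E[\,y|_A\mid\theta\,]$. This operator is continuous, positive and onto. It maps the strictly positive functions onto the strictly positive functions.

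With $Y$ as in Theorem 6.1, the set $R^{-1}(Y)$ therefore satisfies (F), and $R$ maps its weakly efficient set onto that of $Y$. The latter is not arcwise connected, so neither is the former. □

## 7 Applications

We first show that the frontiers of two technologies must meet unless one technology contains the other.

**Corollary 7.1.** *If $Y_1,Y_2$ satisfy* (F) *and neither contains the other, then $E_W(Y_1,P)\cap E_W(Y_2,P)\ne\emptyset$.*

*Proof.* If $x_i\notin Y_i$, then $x_1\wedge x_2\notin Y_1\cup Y_2$, so the union satisfies (F). Let $W$ be its weakly efficient set. A point of $Y_1\setminus Y_2$ dominates a point of $W$, which must lie in $Y_1$. Likewise $W$ meets $Y_2$. Since $W$ is connected, it meets $Y_1\cap Y_2$, and any such point is weakly efficient in both sets. □

Now let $M$ be a nonempty Hausdorff space and $f:M\to L$. As in [7, Remark 4.7], $E_W$ is the set of $\bar x\in M$ for which no $x\in M$ satisfies $f(x)\ll f(\bar x)$, and $E$ is the set of efficient solutions. Put $M_y=\{x\in M:f(x)\le y\}$. Part (a) below carries the theorems of Warburton, Luc and Helbig [16, 11, 10] over to the cone $L^p_+$.

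**Theorem 7.2.** *(a) If every $M_y$ is compact and connected, possibly empty, then $E_W$ is nonempty and connected. If, in addition, $f(M)$ satisfies Assumption* (H) *of* [7]*, the same holds for $E$.*

*(b) Let $M$ be compact and $f$ continuous. Suppose that for all distinct $x,x'\in M$ there is $x''\in M$ with $f(x'')\ll f(x)\vee f(x')$. Then $E=E_W$ is nonempty, arcwise connected and locally arcwise connected.*

*Proof.* In both cases the sets $M_y$ are compact. We first check that $f(F)+P$ is closed for every closed $F\subseteq M$. Let $y_k\in f(F)+P$ with $\|y_k-y\|_p\le4^{-k}$, and put $v=\sum_k2^k|y_k-y|$. The compact sets $F\cap M_{y+2^{-k}v}$ are nonempty and decreasing. Their intersection is $F\cap M_y$, so $y\in f(F)+P$.

Similarly, for $q\in\operatorname{qri}P$ the sets $M_{-kq}$ have empty intersection, so one of them is empty. Thus $Y=f(M)+P$ satisfies (F). With $W=E_W(Y,P)$, we have
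$$E_W=f^{-1}(W)=\bigcup_{y\in W}M_y\ne\emptyset.$$

(a): Let $F_1,F_2$ be closed sets that cover $E_W$ and both meet it. The closed sets $f(F_i)+P$ cover $W$ and both meet it. By Theorem 4.1 they share a point $y\in W$. The connected set $M_y\subseteq E_W$ meets both $F_1$ and $F_2$, so it meets $F_1\cap F_2$. Hence $E_W$ is connected. Under (H), $E=E_W$ by [7, Corollary 5.3].

(b): For $y\in W$ the hypothesis makes $M_y$ a singleton $\{r(y)\}$. In particular $E=E_W$. The map $r:W\to E_W$ is continuous, since $r^{-1}(F)=W\cap(f(F)+P)$ for closed $F$. Moreover, $r\circ f$ is the identity on $E_W$. Thus $E_W$ is homeomorphic to a retract of $W$. Since $f(M)$ is compact, $Y$ is weakly closed, and Theorem 5.1 applies. □

**Example 7.3.** Let $M\subseteq\mathbb R^n$ be a nonempty compact convex set of projects. Suppose the cost ratio of project $x$ in state $\omega$ is
$$f(x)(\omega)=\frac{\langle a(\omega),x\rangle+\alpha(\omega)}{\langle b(\omega),x\rangle+\beta(\omega)},$$
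with measurable coefficients, $|a|,\alpha\in L^p$, and denominator at least $1$ on $M$ for almost every $\omega$. The sets $M_y$ are closed and convex. By Theorem 7.2(a), the projects that cannot be strictly improved in almost every state form a nonempty connected set, although $f(M)+P$ need not be convex.

## 8 Conclusions

In $L^p(\mu)$, with $1\le p<\infty$ and $\mu$ $\sigma$-finite, closedness and free disposal suffice to make the weakly efficient frontier connected and locally connected. Paths along the frontier exist under weak closedness on order intervals. Without that condition they are guaranteed exactly when $\mu$ is purely atomic, and in $L^p(0,1)$ the coincidence of efficiency and weak efficiency does not restore them.

We have not determined whether the frontier is contractible under the hypothesis of Theorem 5.1, nor whether Theorem 4.1 holds for generating cones that are not lattice cones.

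## References

[1] Bao, T. Q.; Mordukhovich, B. S., Relative Pareto minimizers for multiobjective problems: existence and optimality conditions, *Math. Program. A*, **122** (2010), 301–347.

[2] Bonnisseau, J.-M.; Cornet, B., Existence of equilibria when firms follow bounded losses pricing rules, *J. Math. Econ.*, **17** (1988), 119–147.

[3] Borwein, J. M.; Lewis, A. S., Partially finite convex programming, Part I: Quasi relative interiors and duality theory, *Math. Program.*, **57** (1992), 15–48.

[4] Chen, B.; Han, Y., Contractibility of the solution sets for set optimization problems, arXiv:2311.15185 (2023).

[5] De Bernardi, C. A.; Veselý, L., On support points and support functionals of convex sets, *Israel J. Math.*, **171** (2009), 15–27.

[6] Ekeland, I., On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.

[7] Flores-Bazán, F.; Flores-Bazán, F.; Laengle, S., Characterizing efficiency on infinite-dimensional commodity spaces with ordering cones having possibly empty interior, *J. Optim. Theory Appl.*, **164** (2015), 455–478.

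[8] Ginchev, I., Arcwise connectedness of efficient sets, *Commun. Math. Anal.*, **10**, no. 2 (2011), 1–17.

[9] Gong, X. H., Connectedness of efficient solution sets for set-valued maps in normed spaces, *J. Optim. Theory Appl.*, **83** (1994), 83–96.

[10] Helbig, S., On the connectedness of the set of weakly efficient points of a vector optimization problem in locally convex spaces, *J. Optim. Theory Appl.*, **65** (1990), 257–270.

[11] Luc, D. T., "Theory of Vector Optimization", Lecture Notes in Economics and Mathematical Systems, Vol. 319, Springer-Verlag, Berlin, 1989.

[12] Luna, G., Connectedness properties of support points of convex sets, *Rocky Mountain J. Math.*, **16**, no. 1 (1986).

[13] Moore, R. L., A connected and regular point set which contains no arc, *Bull. Amer. Math. Soc.*, **32** (1926), 331–332.

[14] Nadler, S. B., Jr., "Continuum Theory: An Introduction", Marcel Dekker, New York, 1992.

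[15] Veselý, L., A parametric smooth variational principle and support properties of convex sets and functions, *J. Math. Anal. Appl.*, **350** (2009), 550–561.

[16] Warburton, A. R., Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, *J. Optim. Theory Appl.*, **40** (1983), 537–557.
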